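# The Worst-Case Linear Rate of Censored, Quantized, and Generalized Group ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Censored and Quantized Generalized Group ADMM (CQ-GGADMM) is known to converge linearly on smooth, strongly convex problems when its penalty is small enough. We study the worst-case rate of the unmodified algorithm on every connected bipartite graph and for every penalty $\rho>0$. Let $\mu$ and $L$ be the curvature bounds per unit of degree, $\kappa=L/\mu$, and $g$ the spectral gap. If $\kappa\ge1+13/g$, we obtain the rate exactly for all $\rho$, and the optimal penalty in closed form. For every $\kappa$, the same formula is exact outside an explicit interval of penalties, and gives the contraction margin within a factor of three inside it. Uniformly over all graphs and penalties, the margin equals $(1+O(\kappa^{-1/2}))\min\{2\mu/\rho,\ \mu/\rho+g,\ g\rho/L\}$. The bounds are global, cover non-quadratic losses in any dimension, and hold on every sample path of the quantizer.

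## I. Introduction

When edge devices train a shared model without a server, every iteration consumes bandwidth and energy. The total cost depends on the size of the messages, on how often they are sent, and on the number of iterations. Group ADMM [2] lets two groups of workers on a chain transmit in turn. Ben Issaid, Elgabli, Park, Bennis and Debbah [1] extended it to bipartite graphs and added quantization and censoring, obtaining CQ-GGADMM.

Their main result [1, Theorem 2] is linear convergence for a sufficiently small penalty. On a regular graph, the discriminant condition in its proof keeps the guaranteed factor for the squared error above $1-g/(32\kappa^2)$. The result does not say how fast the algorithm really is, or which penalty is best. Related work falls into three groups.

*a) Fast Convergence:* Shi et al. [3] proved linear convergence of decentralized ADMM for every penalty, with a best margin of order $\min\{g,\sqrt g/\kappa\}$ on regular graphs. Makhdoumi and Ozdaglar [4] obtained a $\sqrt\kappa$ dependence for a related scheme. Accelerated methods need $O(\sqrt{\kappa/g}\log(1/\varepsilon))$ rounds, which is the optimal order over networks with a given gap [5], [6].

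*b) Tight Rates:* The analyses of two-block ADMM in [7], [8] need a constraint matrix of full row rank. For Group ADMM this happens only on a star. Ma et al. [9] carry Douglas–Rachford bounds over to decentralized ADMM. Recent papers optimize Peaceman–Rachford splitting for two functions [10] and bound the rate of hierarchical ADMM by a semidefinite program [11]. Closest to our question are Iutzeler et al. [12], who express the asymptotic rate of a single twice differentiable instance as a spectral radius, and França and Bento [13], who tune ADMM exactly for a quadratic consensus problem. To our knowledge, the worst case over all smooth, strongly convex losses on an arbitrary prescribed bipartite graph has not been determined.

*c) Link Sparsification and Payload Size Reduction:* Linear convergence survives censoring [14], and censoring combined with compression [15]. Michelusi et al. [16] transfer the rate of a contractive iteration to a quantized version of it, taking that rate as given.

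Spectral radii of quadratic instances give only lower bounds, since the curvature can change along a trajectory. For upper bounds we use integral quadratic constraints [18], [19] with exponentially weighted Zames–Falb multipliers [17], [20]. The new ingredients are two multipliers. The first weights heads and tails differently at each frequency. It makes the diagonal similarity of Young's over-relaxation theory [21] available for nonlinear problems, and reduces the network to one scalar inequality. The second adds a phase that controls the oscillating modes of poorly connected graphs. Our contributions are as follows.

- We bound the rate from both sides for every penalty. The bounds coincide for all penalties when $\kappa\ge1+13/g$, and for all small and all large penalties otherwise (**Theorem 1**).
- We find the optimal penalty and its rate in closed form when $\kappa\ge1+13/g$ (**Corollary 1**).
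- We determine the margin up to a factor $1+O(\kappa^{-1/2})$ with no condition on the graph or the penalty (**Theorem 2**).

Sections II and III recall the problem and the algorithm. Section IV states the results, and Section V evaluates them on examples. The proofs are in the appendices.

## II. Problem Formulation

A network of $N\ge3$ workers seeks
$$\theta^\star=\arg\min_{\theta\in\mathbb R^d}\sum_{n=1}^Nf_n(\theta).$$
Worker $n$ knows only $f_n$. Its neighbors in the graph $\mathcal G$ form the set $\mathcal N_n$, of size $d_n$.

**Assumption 1.** $\mathcal G$ is connected, and each edge joins a head worker in $\mathcal H$ to a tail worker in $\mathcal T$.

With adjacency matrix $A$ and degree matrix $D$, put
$$W=D^{-1/2}AD^{-1/2}=\begin{pmatrix}0&B\\B^T&0\end{pmatrix}.$$
The spectrum of $W$ is symmetric about zero, and $\pm1$ are simple eigenvalues. Let $\sigma\in[0,1)$ be the second largest eigenvalue, and let $g=1-\sigma$.

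## III. Censored Quantized Generalized Group ADMM

We use the algorithm of [1] without change. Worker $n$ holds a model $\theta_n^k$, a public copy $\hat\theta_n^k$ and a dual variable $\alpha_n^k$, all zero at $k=0$. At iteration $k\ge1$, first the heads and then the tails compute
$$\theta_n^k=\arg\min_\theta\ f_n(\theta)+\Big\langle\theta,\ \alpha_n^{k-1}-\rho\sum_{j\in\mathcal N_n}\hat\theta_j^{k'}\Big\rangle+\frac{\rho d_n}2\|\theta\|^2,\tag{1}$$
where $k'=k-1$ for heads and $k'=k$ for tails.

Each new model is rounded at random to a grid of step at most $\Delta^0\omega^k$. The rounded model becomes the public copy if it is at least $\tau_0\xi^k$ away from the old copy. Otherwise the worker stays silent and the copy is kept. Here $\omega,\xi\in(0,1)$. Finally,
$$\alpha_n^k=\alpha_n^{k-1}+\rho\sum_{j\in\mathcal N_n}(\hat\theta_n^k-\hat\theta_j^k).\tag{2}$$

On every sample path, the error $\epsilon_n^k=\theta_n^k-\hat\theta_n^k$ satisfies
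$$\|\epsilon_n^k\|\le C_0\psi^k,\qquad C_0=\tau_0+\sqrt d\,\Delta^0,\quad\psi=\max\{\xi,\omega\}.\tag{3}$$
We use no other property of censoring or quantization.

## IV. Convergence Analysis

**Assumption 2.** Each $f_n$ is $\mu d_n$-strongly convex and has an $Ld_n$-Lipschitz gradient, where $0<\mu<L$.

Losses with constants $\mu_n,L_n$, as in [1], satisfy this for any $\mu\le\min_n\mu_n/d_n$ and $L\ge\max_nL_n/d_n$. Our upper bounds therefore cover all such losses. Sharpness refers to the class in Assumption 2, which on regular graphs is the usual class with common constants.

Norms without a worker index are Euclidean norms of stacked vectors. Let $E_0^2=\|\theta^\star\|^2+\sum_n\|\nabla f_n(\theta^\star)\|^2$. Call $r\in(0,1)$ *admissible* if there is a constant $C=C(\mathcal G,\mu,L,\rho,r)$ such that
$$\sum_{k=1}^Kr^{-2k}\|\theta^k-\theta^\star\|^2\le C\Big(E_0^2+\sum_{k=1}^Kr^{-2k}\|\epsilon^k\|^2\Big)\tag{4}$$
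for all $K$ and $d$, all losses satisfying Assumption 2, and all error sequences. The *worst-case rate* $r^\star$ is the infimum of the admissible numbers, and $1-r^\star$ is the *margin*.

By (3) and (4), for each $r>\max\{r^\star,\psi\}$, every run satisfies
$$\|\theta^k-\theta^\star\|\le C'(E_0+C_0)\,r^k\qquad\text{for all }k.$$
The optimality conditions of (1) give the same bound for $\alpha_n^k+\nabla f_n(\theta^\star)$.

To state the rate, put $\kappa=L/\mu$, $m=\mu/\rho$ and $M=L/\rho$. Define
$$R(a)=\frac{1+a^2}{(1+a)^2},\qquad a(h)=\frac{g}{h+\sqrt{h^2+\sigma^2-1}},$$
with $a(h)=\infty$ when $h^2<1-\sigma^2$. Then set
$$\Lambda(h)=\begin{cases}\sqrt{h^2+\sigma^2}/(1+h),&h^2<1-\sigma^2,\\ R(a(h)),&h^2\ge1-\sigma^2,\end{cases}\qquad r_Q=\max\{R(m),\Lambda(m),\Lambda(M)\}.\tag{5}$$
Note that $1/2\le r_Q<1$. The first lemma shows that this rate occurs on every graph.

**Lemma 1.** Fix $C_0$ and $\psi<r_Q$. There are quadratic losses on $\mathbb R$ satisfying Assumption 2 such that $\limsup_k\|\theta^k-\theta^\star\|^{1/k}\ge r_Q$ for every error sequence obeying (3), including the zero sequence.

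*Proof.* See Appendix B. ∎

The second lemma is a scalar test for admissibility. For $r\in(1/2,1)$ and $\varphi\in[-\pi,\pi]$, let
$$z=r^{-1}e^{i\varphi},\qquad s=1-z,\qquad\varsigma=\sqrt{1-s^2},\qquad T=\frac s{1+\varsigma},\tag{6}$$
with the principal square root. For $f=\sum_jf_je^{ij\varphi}$, define the submultiplicative norm $\|f\|_r=\max_\pm\sum_j|f_j|r^{\pm j}$.

**Lemma 2.** There is an absolute constant $c_0>0$ with the following property. Let $r\in(r_Q,1)$, and let $\gamma$ be a real, odd trigonometric polynomial. Assume either that $\gamma=0$ and $r^2>1/2$, or that $r\ge0.9$ and $\|\gamma\|_r\le c_0$. Suppose that for all $\varphi$ and all $x\in\{0\}\cup[g/2,1]$, the number $\zeta=(1-x)T+x/T$ satisfies
$$|\zeta|^2+(M+m)\operatorname{Re}\zeta+mM-(M-m)\gamma(\varphi)\operatorname{Im}\zeta>0.\tag{7}$$
Then $r$ is admissible.

*Proof.* See Appendix C. ∎

**Theorem 1.** Under Assumptions 1 and 2, for every $\rho>0$,
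$$\tfrac13(1-r_Q)\le1-r^\star\le1-r_Q.$$
Moreover, $r^\star=r_Q$ in each of the following cases:

(i) $\kappa\ge1+13/g$, with $\rho$ arbitrary;

(ii) $\rho\le\min\{\sqrt{\mu L/(3g)},\ L/(5g)\}$;

(iii) $\rho\ge5\mu/g$.

**Corollary 1.** If $\kappa\ge1+13/g$, the unique optimal penalty and its rate are
$$\rho^\star=\mu\sqrt{\frac{2\kappa-1-\sigma}{1-\sigma}},\qquad r^\star=\left(1+\frac{\sqrt{(1-\sigma)(2\kappa-1-\sigma)}}{\kappa-\sigma}\right)^{-1}.$$

*Proof.* Both statements are proved in Appendix D. ∎

The next theorem removes the factor of three for large $\kappa$, however small the gap is.

**Theorem 2.** There are absolute constants $C$ and $\kappa_0$ such that, under Assumptions 1 and 2 with $\kappa\ge\kappa_0$, every $\rho>0$ satisfies
$$\left|\frac{1-r^\star}u-1\right|\le\frac C{\sqrt\kappa},\qquad u=\min\Big\{\frac{2\mu}\rho,\ \frac\mu\rho+g,\ \frac{g\rho}L\Big\}.$$

*Proof.* See Appendix E. ∎

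The three terms of $u$ come from the network average, from oscillating disagreement, and from slowly moving dual variables. Maximizing $u$ over $\rho$ gives
$$\sup_\rho\,(1-r^\star)=\big(1+O(\kappa^{-1/2})\big)\min\left\{\sqrt{\frac{2g}\kappa},\ \frac g2+\sqrt{\frac{g^2}4+\frac g\kappa}\right\}.$$
The minimum lies between $\sqrt{g/\kappa}$ and $\sqrt{2g/\kappa}$. On regular graphs, this is the order attained by the accelerated methods of [5], [6].

## V. Numerical Results

The table evaluates Corollary 1 on three regular graphs with $\kappa=100$. The entries are values of the formulas, not simulations.

| Graph | $\sigma$ | $\rho^\star/\mu$ | $r^\star$ |
|---|---|---|---|
| Complete bipartite, equal groups | 0 | 14.11 | 0.876 |
| Ring of six workers | 0.5 | 19.92 | 0.909 |
| Ten-dimensional hypercube | 0.8 | 31.48 | 0.940 |

In all three cases, the factor guaranteed by the proof in [1] exceeds $0.99999$.

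## VI. Conclusions

When $\kappa\ge1+13/g$, the worst-case rate of CQ-GGADMM is given by (5) for every penalty, and scalar quadratic losses attain it. Censoring and quantization leave this rate unchanged if their schedules decay faster than it. Outside cases (i)–(iii) of Theorem 1, we have determined the margin only up to the factors $3$ and $1+O(\kappa^{-1/2})$. Its exact value there remains open, as does the exact rate for curvature bounds that are not proportional to the degrees.

## VII. Appendices

### A. Basic identities and inequalities

*The iteration.* Put $\Theta_n^k=\sqrt{d_n}\,\theta_n^k$, and scale $\hat\theta,\epsilon,\theta^\star$ in the same way to obtain $\hat\Theta,E,\Theta^\star$. The function
$$F(\Theta)=\rho^{-1}\sum_nf_n(\Theta_n/\sqrt{d_n})$$
is $m$-strongly convex and $M$-smooth. Identify a sequence $(X^k)_{k\ge1}$ with the formal series $\sum_kX^kz^k$. Matrices act on the worker index, and gradients act term by term. With $s=1-z$, equations (1) and (2) become
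$$\nabla F(\Theta)+E+\Psi\hat\Theta=0,\tag{8}$$
where
$$\Psi=\frac zs(I-W)+\begin{pmatrix}I&-zB\\-B^T&I\end{pmatrix}=\frac1s\begin{pmatrix}I&-(1-s^2)B\\-B^T&I\end{pmatrix}.$$
If $\varsigma^2=1-s^2\ne0$ and $J=\operatorname{diag}(I,\varsigma I)$, then
$$J\Psi J^{-1}=(I-\varsigma W)/s.\tag{9}$$

*Characteristic roots.* Let $P_h=s\Psi+hsI$. By (9), the zeros of $\det P_h$ are those of
$$\chi_{h,w}(z)=(1+hs)^2-w^2(1-s^2)=(h^2+w^2)z^2-2(h+h^2+w^2)z+(1+h)^2,$$
where $w$ runs over the nonnegative eigenvalues of $W$. The roots of $\chi_{h,1}$ are $1$ and $1/R(h)$.

We claim that the smallest modulus of a root of $\chi_{h,\sigma}$ is $1/\Lambda(h)$. The discriminant is $4\sigma^2(h^2+\sigma^2-1)$. If $h^2<1-\sigma^2$, the roots are conjugate or equal, and their product gives the claim. Otherwise they are real. They exceed $1$, because $\chi_{h,\sigma}>0$ for $z\le1$. For $0<a\le1$,
$$(1+a^2)^2\chi_{h,\sigma}(1/R(a))=\big[(1+\sigma)a^2-2ha+g\big]\big[ga^2-2ha+1+\sigma\big].$$
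The second factor is at least the first, and the smaller root of the first is $a(h)\le1$. Since $R$ decreases on $(0,1]$, the claim follows. In both cases, the product of the roots gives
$$\Lambda(h)\ge\sqrt{h^2+\sigma^2}/(1+h).\tag{10}$$

Put $a^\star=\min\{m,a(M)\}$. Then $a^\star\le1$, $R(a^\star)\le r_Q$, and
$$(1+\sigma)a^2-2Ma+g>0\qquad(0<a<a^\star).\tag{11}$$
Letting $a\to a^\star$ and using $M\ge\kappa a^\star$ yields
$$(a^\star)^2\le\frac g{2\kappa-1-\sigma},\qquad2Ma^\star\le\frac{g\kappa}{\kappa-1}.\tag{12}$$
Equality in the first bound requires $m=a^\star$.

*The variable $T$.* In (6) we have $0<|T|\le1$ and
$$s=\frac{2T}{1+T^2},\qquad\varsigma=\frac{1-T^2}{1+T^2},\qquad z=\frac{(1-T)^2}{1+T^2}.$$
Hence the normal matrix in (9) has the eigenvalues $\zeta=(1-x)T+x/T$, where $x=(1-w)/2\in\{0\}\cup[g/2,1]$ and $w$ runs over the spectrum of $W$.

Write $T=-a+ib$, $\beta=|T|^2$ and $\eta=x/\beta-1+x$. Then
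$$\operatorname{Re}\zeta=-a(1-x+x/\beta),\qquad\operatorname{Im}\zeta=-b\eta,\qquad|\zeta|\ge\sqrt\beta\,|\eta|.\tag{13}$$
The condition $|z|=1/r$ has the two equivalent forms
$$|1+T^2|=r|1-T|^2,\qquad a(1+\beta)+\beta=\tfrac14(1-r^2)(1+\beta+2a)^2.\tag{14}$$

### B. Proof of Lemma 1

By Appendix A, there are $h\in\{m,M\}$, a point $z_0$ with $|z_0|=1/r_Q$, and a vector $v\ne0$ with $v^*P_h(z_0)=0$. Take $d=1$ and $F(\Theta)=\frac h2\|\Theta\|^2-\langle c,\Theta\rangle$ with $c\in\mathbb R^N$. Then (8) reads
$$P_h(z)\hat\Theta(z)=zc-(1+h)(1-z)E(z).$$

Suppose that the limit superior in the lemma is less than $r_Q$. Then $E$ and $\hat\Theta-z\Theta^\star/(1-z)$ are analytic on a disc of radius greater than $1/r_Q$. Evaluating at $z_0$ gives
$$z_0v^*c=(1+h)(1-z_0)v^*E(z_0).$$
By (3), the right side is bounded independently of $c$ and of the error sequence. Choosing $c$ with $|v^*c|$ large gives a contradiction. In particular, $r^\star\ge r_Q$. ∎

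### C. Proof of Lemma 2

Let $\ell_r^2$ be the space of sequences with inner product $\sum_kr^{-2k}\langle X^k,\tilde X^k\rangle$. By Parseval's identity, this is the $L^2$ inner product on $|z|=1/r$. Let $\|\cdot\|_K$ denote the norm truncated to $k\le K$.

*Step 1: the feedback form.* We first show that $Y=(\Psi+mI)^{-1}=sP_m^{-1}$ is analytic on $|z|\le1/r$. Let $0\le w\le\sigma$.

- Nonreal roots of $\chi_{m,w}$ have modulus $(1+m)/\sqrt{m^2+w^2}$, which exceeds $1/r$ by (10).
- For $z\le0$ we have $\chi_{m,w}>0$.
- For $0\le z\le1/r<2$ we have $\chi_{m,w}\ge\chi_{m,\sigma}>0$.

Since also $1/R(m)>1/r$, only $z=1$ remains. Near it, $P_m=I-W+msI+O(s^2)$. So the singularity is removable, and $mY(1)$ is the orthogonal projector onto $D^{1/2}\mathbf1$.

Let $X^k=\Theta^k-\Theta^\star$ and $\ell=M-m$, and define
$$\Phi(X)=F(\Theta^\star+X)-F(\Theta^\star)-\langle\nabla F(\Theta^\star),X\rangle-\tfrac m2\|X\|^2.$$
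This function is separable over workers, convex and $\ell$-smooth, with minimum $\Phi(0)=0$. The vector $c=\nabla F(\Theta^\star)-m\Theta^\star$ satisfies $Y(1)c=-\Theta^\star$, because $\sum_n\nabla f_n(\theta^\star)=0$. Thus (8) becomes
$$X+Y\nabla\Phi(X)=e,\qquad e=E-(1+m)YE-\frac zs\big(Y-Y(1)\big)c.$$
As $\|e\|_K\le C(E_0+\|E\|_K)$, it suffices to prove $\|X\|_K\le C\|e\|_K$.

*Step 2: the weighted Zames–Falb inequality.* Restrict $\Phi$ to one of the two groups. Let $X\in\ell_r^2$, extended by zero to $k\le0$. Put $V=\nabla\Phi(X)$, $U=\ell X-V$, and
$$A_k=\ell\Phi(X^k)-\tfrac12\|V^k\|^2,\qquad B_k=\langle U^k,V^k\rangle-A_k.$$
Convexity and $\ell$-smoothness give [22, Theorem 2.1.5]
$$\Phi(X^i)\ge\Phi(X^k)+\langle V^k,X^i-X^k\rangle+\tfrac1{2\ell}\|V^i-V^k\|^2.$$
This rearranges to $\langle U^i,V^k\rangle\le A_i+B_k$. Taking one index equal to zero shows that $A_k,B_k\ge0$.

Let $\bar A=\sum r^{-2k}A_k$ and $\bar B=\sum r^{-2k}B_k$. Summation gives
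$$\langle U,V\rangle=\bar A+\bar B,\qquad\langle U,e^{ij\varphi}V\rangle\le r^j\bar A+r^{-j}\bar B\quad(j\in\mathbb Z).$$
Hence $\langle U,\Pi V\rangle\ge0$ whenever $1-\Pi$ has nonnegative Fourier coefficients and $\|1-\Pi\|_r\le1$. Call such a function $\Pi$ *valid*.

*Step 3: the multipliers.* On the circle, $|\varsigma|^2=|z||2-z|$ is a positive constant times $1-\mathsf n$, where
$$\mathsf n=1-\sqrt{1-\frac{4r\cos\varphi}{4r^2+1}}.$$
The binomial series shows that $\mathsf n$ is even with nonnegative Fourier coefficients. For $r^2>1/2$, substituting $(r+r^{-1})/2$ for $\cos\varphi$ gives
$$\|\mathsf n\|_r=1-\sqrt{(2r^2-1)/(4r^2+1)}<1.$$
This norm is at most $2/3$ when $r\ge0.9$.

The function $\mathsf k=i\gamma$ has real coefficients. Let $\mathsf k^\sharp$ be the even function obtained by taking their absolute values. Set
$$\bar{\mathsf k}=(1+\mathsf n)\mathsf k^\sharp,\qquad\mathsf b=\bar{\mathsf k}\sum_{j\ge0}(\mathsf n+\bar{\mathsf k})^j,$$
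$$\Pi_{\mathcal H}=(1-\mathsf b)(1+\mathsf k),\qquad\Pi_{\mathcal T}=(1-\mathsf n)\Pi_{\mathcal H}.$$
If $\gamma=0$, then $\mathsf b=0$. Otherwise the series converges for small $c_0$, and $\|\mathsf b\|_r=O(c_0)$. With $\mathsf k'=(1-\mathsf n)\mathsf k$, the identity $\mathsf b=\bar{\mathsf k}+\mathsf b\mathsf n+\mathsf b\bar{\mathsf k}$ gives
$$1-\Pi_{\mathcal H}=\mathsf b\mathsf n+(\bar{\mathsf k}-\mathsf k)+\mathsf b(\bar{\mathsf k}+\mathsf k),$$
$$1-\Pi_{\mathcal T}=\mathsf n+(\bar{\mathsf k}-\mathsf k')+\mathsf b(\bar{\mathsf k}+\mathsf k').$$
Every summand has nonnegative coefficients. So for small $c_0$ both multipliers are valid, and the real function $1-\mathsf b$ is positive. Applying Step 2 to each group yields
$$\langle U,\Pi V\rangle\ge0,\qquad\Pi=(1-\mathsf b)(1+i\gamma)J^*J.\tag{15}$$

*Step 4: an a priori bound.* The left side of (7) equals $\operatorname{Re}[(1+i\gamma)(\bar\zeta+M)(\zeta+m)]$. By (9), the Hermitian part of $(\Psi+MI)^*\Pi(\Psi+mI)$ is therefore positive definite. Congruence by $Y$ shows the same for $(I+\ell Y)^*\Pi$. By continuity on the circle, its Hermitian part is at least $c_1I$ for some $c_1>0$.

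Let $\vartheta\in[0,1]$, $X\in\ell_r^2$, $V=\vartheta\nabla\Phi(X)$ and $e=X+YV$. Then $U=\ell e-(I+\ell Y)V$. Applied to $\vartheta\Phi$, inequality (15) gives $c_1\|V\|^2\le\ell\langle e,\Pi V\rangle$. Hence
$$\|X\|\le C\|e\|,\tag{16}$$
with $C\ge1$ independent of $\vartheta$, $\Phi$ and $d$.

*Step 5: removing the assumption $X\in\ell_r^2$.* We use the homotopy argument of [18]. The matrix $Y(0)$ is block triangular, with diagonal blocks $I/(1+m)$. So $X+\vartheta Y\nabla\Phi(X)=e$ determines $X$ uniquely and causally from $e$, by two proximal steps per iteration.

Suppose that, for some $\vartheta$, the bound $\|X\|_K\le C\|e\|_K$ holds for all $e$ and $K$. This is true for $\vartheta=0$. If $|\vartheta'-\vartheta|\le1/(2C\ell\|Y\|)$, the triangle inequality gives the bound for $\vartheta'$ with constant $2C$. Inputs in $\ell_r^2$ then have solutions in $\ell_r^2$. Applying (16) to the input truncated at $K$, and using causality, restores the constant $C$. Finitely many such steps reach $\vartheta=1$. ∎

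### D. Proof of Theorem 1 and Corollary 1

Let $\bar a=\max\{g/5,\min\{m/3,1/5\}\}$. We prove
$$r^\star\le\max\{r_Q,R(\bar a)\}.\tag{17}$$
Take $r=R(a_0)>r_Q$ with $0<a_0\le\bar a$. Then $a_0<a^\star$, $a_0\le1/5$, and $r\ge13/18>1/\sqrt2$. We apply Lemma 2 with $\gamma=0$. Condition (7) then says that $\zeta$ lies outside the closed disc with diameter $[-M,-m]$. By (13), this is clear if $a\le0$, so assume $a>0$.

*Position of $T$.* We have $|1+T^2|^2=(1+a^2)^2-b^2(2-2a^2-b^2)$. Therefore
$$|1+T^2|\le1+a^2-cb^2,\qquad c=\frac{2-2a^2-b^2}{2+2a^2}\ge0.$$
Put $\delta=1/r-1=2a_0/(1+a_0^2)$. The first identity in (14) gives
$$(1+c)b^2\le\delta(1+a^2)-2a=\delta(a_0-a)(1/a_0-a).$$
Since $a\le1<1/a_0$, we get $a\le a_0$ and $(1+c)b^2\le2(a_0-a)$. In particular $b^2\le2/5-2a$, which implies $c\ge4/5$. Thus
$$a_0-a\ge0.9\,b^2.\tag{18}$$
For $x=0$, we conclude that $\operatorname{Re}\zeta=-a\ge-a_0>-m$, as required.

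*The other modes.* For $x\ge g/2$, put $p=1-x$, $q=pa_0$, $y=x/a_0$ and $M_x=y+q$. The number $M_x$ increases with $x$, so (11) gives $M_x>M$. It suffices to find $m_x<m$ such that $\zeta$ avoids the open disc with diameter $[-M_x,-m_x]$. With $\nu=p\beta+x$, this means $S\ge0$, where
$$\begin{aligned}S&=\beta\big[|\zeta|^2+(m_x+M_x)\operatorname{Re}\zeta+m_xM_x\big]\\&=(\nu-m_xa)(\nu-M_xa)+(m_xM_x-4qy)b^2.\end{aligned}$$
We will use
$$\nu-M_xa=pb^2+(a_0-a)(y-pa)\ge pb^2+(a_0-a)(y-q).\tag{19}$$

If $a_0\le m/3$, take $m_x=3q<m$. Then $y>2q$, because $M_x>m_x$. By (19), $\nu-M_xa\ge pb^2$ and $\nu-m_xa\ge a_0(y-2q)$. Hence
$$S\ge b^2\big[q(y-2q)+3q(y+q)-4qy\big]=q^2b^2\ge0.$$

Otherwise $a_0\le g/5$, so $y\ge5/2$. Take $m_x=q<m$. By (18) and (19), $\nu-M_xa\ge b^2(p+0.9(y-q))$ and $\nu-m_xa\ge a_0(y-q)$. Hence
$$S\ge a_0b^2\big[0.9(y-q)^2-2py\big]\ge a_0b^2y\big[0.9y-p(2+1.8a_0)\big].$$
This is nonnegative, since $p\le1-2.5a_0$ gives $p(2+1.8a_0)\le2$. This proves (17).

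*Consequences.* We have $1-R(a)=2a/(1+a)^2\le1/2$. It follows that both $1-R(m/3)$ and $1-R(1/5)$ are at least $(1-R(m))/3$. With Lemma 1 and (17), this gives the two-sided bound.

If $a^\star\le\bar a$, then $R(\bar a)\le R(a^\star)\le r_Q$, so $r^\star=r_Q$. This covers the three cases:

- In case (i), (12) gives $a^\star\le g/\sqrt{26}$.
- In case (ii), $mM\ge3g$ and $M\ge5g$. So $M^2>1-\sigma^2$, and $a(M)\le g/M\le\min\{m/3,1/5\}$.
- In case (iii), $a^\star\le m\le g/5$.

For the corollary, let $a_{\max}=\sqrt{g/(2\kappa-1-\sigma)}$. By (12), $r^\star\ge R(a_{\max})$, and equality requires $m=a_{\max}$, that is, $\rho=\rho^\star$.

At this penalty, $m$ is a root of the polynomial in (11). It is the smaller root, because $m^2\le g/(1+\sigma)$. Hence $\Lambda(M)=R(m)$. Also $m\le g/5$, so $\sigma^2\le1-5m$ and $m^2<1-\sigma^2$. Then
$$(m^2+\sigma^2)(1+m)^2\le(1+m^2-5m)(1+m^2+2m)\le(1+m^2)^2,$$
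which says that $\Lambda(m)\le R(m)$. So $r^\star=R(a_{\max})$, which is the stated value. ∎

### E. Proof of Theorem 2

All implied constants are absolute, and $\kappa$ is large. Note that $u=\min\{2m,m+g,g/M\}\le\sqrt{2/\kappa}$.

*Step 1: the size of $r_Q$.* From $a(M)\ge g/(2M)$ and (12),
$$1-R(a^\star)=\big(1+O(\kappa^{-1/2})\big)\min\{2m,g/M\}.$$
Each term of (5) of the form $R(\cdot)$ is at most $R(a^\star)$. For $R(m)$ with $m>1$, this follows from $R(m)=R(1/m)$ and $a(M)\le1/M$.

Any other term is $\Lambda(h)$ with $m\le h<1$. With $v=h+g\in[u,2]$,
$$1-\Lambda(h)\ge\frac{1-\Lambda(h)^2}2=\frac{h+g-g^2/2}{(1+h)^2}\ge\frac v{(1+v)^3}\ge\min\Big\{\frac u{(1+u)^3},\frac2{27}\Big\}.$$
Finally, (10) gives $1-r_Q\le m+g$. Altogether,
$$1-r_Q=\big(1+O(\kappa^{-1/2})\big)u.\tag{20}$$

By Appendix D, this proves the theorem when $a^\star\le\bar a$. Assume now that $a^\star>\bar a$. Since $a^\star<1/5$ by (12), we have $m/3<a^\star\le m$ and $g<5a^\star$. Using (12) again,
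$$g<5m,\qquad m^2/g=O(1/\kappa),\qquad m=O(1/\kappa),\qquad m/2\le u\le2m.\tag{21}$$

*Step 2: parameters.* Let $\varepsilon=C_1/\sqrt\kappa$ with a large absolute constant $C_1$, and take $\kappa_0$ so large that $\varepsilon\le1/10$. The implied constants below do not depend on $C_1$. Put
$$x_0=\frac g2,\qquad a_0=(1-4\varepsilon)\frac u2,\qquad a_1=(1-3\varepsilon)\frac u2,\qquad r=R(a_0).$$
Then $r\ge0.9$, and $r>r_Q$ by (20). In view of Lemma 1 and (20), it remains to show that $r$ is admissible.

The definition of $u$ and the bound $2\varepsilon\ge1/\kappa$ give
$$\frac{mM}{M+m}\ge\max\{a_1,2a_1-2x_0\}+\varepsilon a_1,\qquad\frac1{M+m}\ge(1+\varepsilon)\frac{a_1}{x_0}.\tag{22}$$

Since $(1-r^2)/4\le a_0\le m$, the second identity in (14) yields $-\beta\le a\le16m-\beta/2$. If $\beta\le50m$, the same identity gives $a+\beta\le a_0+O(m^2)\le a_1$. If $\beta>50m$, then $a\le-9m\le-3x_0$. In both cases,
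$$|a|=O(m+\beta),\qquad a\le a_1-\beta',\quad\text{where }\beta'=\min\{\beta,3x_0\}.\tag{23}$$

*Step 3: the phase.* Define
$$t=\frac{(a_1+x_0)\beta}{\max\{\beta,x_0\}},\qquad\gamma_0(\varphi)=\frac{(a_1+x_0)(1-\beta)b}{\max\{\beta,x_0\}}.$$
Since $\beta-(1-\beta)b^2=a^2+\beta b^2\le(|a|+\beta)\sqrt\beta$, (21) and (23) give
$$|t-\gamma_0b|=O(m^2/g)\sqrt\beta.$$

On $(-\pi,\pi)$, the function $T$ is smooth and $dT/ds=1/(\varsigma(1+\varsigma))=O(1)$. Also $|T|=|s|/|1+\varsigma|$ is at least a constant times $|\varphi|$, and $\beta=1$ at $\varphi=\pm\pi$. So $\gamma_0$ is odd, periodic and Lipschitz, with
$$|\gamma_0|=O\Big(\frac m{\max\{\sqrt g,|\varphi|\}}\Big),\qquad|\gamma_0'|=O\Big(\frac m{\max\{g,\varphi^2\}}\Big)\quad\text{a.e.}$$
The $L^2$ norms of $\gamma_0$ and $\gamma_0'$ are therefore $O(mg^{-1/4})$ and $O(mg^{-3/4})$. Split the Fourier series at $|j|=g^{-1/2}$ and apply Cauchy–Schwarz to each part. The absolute values of the coefficients of $\gamma_0$ then sum to $O(m/\sqrt g)=O(\kappa^{-1/2})$.

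For each $n\ge1$, the Jackson kernel is an even, nonnegative trigonometric polynomial of degree at most $n$, with integral one and first absolute moment $O(1/n)$ [23, Ch. 7]. Let $\gamma_1$ be its convolution with $\gamma_0$, for $n=\lfloor1/m\rfloor$. Then $|\gamma_1-\gamma_0|=O(m^2/g)$, so
$$|t-\gamma_1b|\le\delta_1\sqrt\beta,\qquad\delta_1=O(m^2/g).\tag{24}$$
The convolution increases the modulus of no coefficient, and $r^{-n}\le(1+2m)^{1/m}\le e^2$. Hence $\gamma=\frac{M+m}{M-m}\gamma_1$ satisfies $\|\gamma\|_r=O(\kappa^{-1/2})\le c_0$.

*Step 4: verification of (7).* By (13) and (22)–(24), the left side of (7) divided by $M+m$ is at least
$$H+\varepsilon a_1+\varepsilon\frac{a_1}{x_0}|\zeta|^2-\delta_1|\zeta|,\tag{25}$$
where
$$H=\max\{a_1,2a_1-2x_0\}+(\beta'-a_1)(\eta+2-2x)+t\eta+\frac{a_1}{x_0}\beta\eta^2.$$
We show that $H\ge-2x_0^2$ in each of three cases.

If $x=0$, then $\eta=-1$, and $H\ge\beta'+a_1\beta/x_0-t\ge0$.

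If $x\ge x_0\ge\beta$, then $\beta\eta\ge x_0-\beta\ge0$, so $\beta-a_1+t+a_1\beta\eta/x_0\ge2\beta$. Therefore
$$H\ge2a_1-2x_0+2(\beta-a_1)(1-x)+2\beta\eta=2(x-x_0)+2a_1x\ge0.$$

If $x\ge x_0$ and $\beta>x_0$, then $t=a_1+x_0$, and
$$H\ge2\beta'(1-x)-2x_0+(\beta'+x_0)\eta.$$
The right side increases with $x$, because $\partial\eta/\partial x\ge2$. At $x=x_0$ it equals
$$\big[2(\beta'-x_0)-(\beta'+x_0)(1-x_0/\beta)\big]-x_0(\beta'-x_0).$$
The bracket is $(\beta-x_0)^2/\beta$ if $\beta\le3x_0$, and $4x_0^2/\beta$ otherwise. The last term is at least $-2x_0^2$.

Now minimize (25) over $|\zeta|$. Using $a_1\ge m/8$ and (21), we obtain the lower bound
$$\varepsilon a_1-2x_0^2-\frac{\delta_1^2x_0}{4\varepsilon a_1}\ \ge\ \frac{\varepsilon m}8-O\Big(\frac m{\kappa\varepsilon}\Big).$$
This is positive once $C_1$ is large enough. By Lemma 2, $r$ is admissible. ∎
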